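# Limits of Learning Optimal Resource Allocations in Wireless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close a neural network of feasible size can come to the optimal power allocation policy of a wireless system. The system is fixed and known, its channels undergo independent Rayleigh fading, and training is unlimited. Assuming that strongly one-way maps exist, we construct interference networks with $m$ links in which every policy computed with $s$ gates attains only an $O(\log\log s/\log m)$ fraction of the optimal ergodic rate. This fraction vanishes for every architecture of size $2^{m^{o(1)}}$. Ordinary exponential one-wayness already forces a constant loss at size $2^{m^{\Omega(1)}}$. Conversely, a power vector that ignores the channel always attains an inverse polylogarithmic fraction. When only the direct channels fade, the two bounds for polynomial size match up to a factor $\log\log m$. We also prove an unconditional limit. In almost every interference graph of large constant average degree, and at any fixed signal-to-noise ratio, local policies attain asymptotically one half of the optimum. No policy does better unless its sensitivity to the fading is of the largest possible order.

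## I. Introduction

A wireless system profits from fading by giving resources to the links whose channels are momentarily good. The object to be designed is therefore a policy, which maps each fading state $\mathbf h$ to an allocation $\mathbf p(\mathbf h)$ and is judged by its average performance. The resulting functional problem has no duality gap [1], but interference makes it nonconvex. This has led to the practice of representing the policy by a neural network [2], [3].

Eisen, Zhang, Chamon, Lee, and Ribeiro [3] gave this practice a theoretical basis. They showed that a parameterization which approximates policies to accuracy $\epsilon$ loses $O(\epsilon)$ in dual value, and that the loss disappears for neural networks of unbounded size. Later work treats model-free training, generalization, and feasibility, with guarantees that again assume a rich enough parameterization [4]–[6]. Other work develops graph and diffusion architectures for large systems [7]–[9]. The premise is that a network of manageable size can represent a nearly optimal policy.

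Known hardness results do not contradict this premise. Sum-rate maximization is NP-hard when the gains are an arbitrary input [10]. Scheduling with independent exponential weights is hard to approximate when the conflict graph is part of the input [11]. A learned policy, however, serves one system. It can store any solution that is hard to find for that system, and it only has to do well on random fading. Hardness results that allow such preprocessing [12], [13] rely on adversarial inputs. Our first contribution is to show that the premise can nevertheless fail by an unbounded factor.

> **(C1)** Under a one-wayness assumption, there are Rayleigh fading networks in which every policy of size $s$ attains an $O(\log\log s/\log m)$ fraction of the optimal rate, whatever its architecture and however it is trained (Theorem 1). This follows from an unconditional reduction that turns good policies into inversion circuits (Theorem 2).

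The next question is how much larger the loss could be. We answer it by examining the simplest parameterization.

> **(C2)** In every network, some constant power vector attains an $\Omega(1/\log^3 m)$ fraction of the optimum. The fraction is $\Omega(1/\log m)$ if only the direct channels fade (Theorem 3). In that case, the worst-case guarantee of polynomial-size neural networks is within a factor $O(\log\log m)$ of the guarantee for ignoring the channel.

The networks in (C1) are engineered, and the conclusion is conditional. For a narrower class of policies, both qualifications can be removed.

> **(C3)** In almost every interference graph of large constant average degree, policies that are not maximally sensitive to the fading attain asymptotically at most half of the optimum, and a local policy attains half (Theorem 4). The class includes graph neural networks of any width and up to logarithmic depth.

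Contribution (C3) uses the overlap gap method for independent sets [14]–[17], which has also been applied to graph neural networks [18]. In those results the algorithm is fixed before the random graph is drawn. Here the policy is chosen afterwards and may store a maximum independent set, so the obstruction has to come from the fading.

## II. Optimal Power Allocation in Fading Interference Networks

A *network* consists of $m$ links, weights $w_i\ge0$, and mean gains $G_{ji}\ge 0$ from transmitter $j$ to receiver $i$. The instantaneous gains are $h_{ji}=G_{ji}\xi_{ji}$, where the $\xi_{ji}$ are independent exponential variables of unit mean. We abbreviate $\xi_i=\xi_{ii}$. Powers $\mathbf p\in[0,1]^m$ produce the signal-to-interference-plus-noise ratios

$$
\mathrm{SINR}_i(\mathbf p,\mathbf h)=\frac{h_{ii}p_i}{1+\sum_{j\ne i}h_{ji}p_j}.
$$

A *policy* is a measurable map $\phi$ from fading states to $[0,1]^m$. Its ergodic rate and the optimal rate are

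$$
R(\phi)=\mathbb E\sum_{i=1}^m w_i\log\big(1+\mathrm{SINR}_i(\phi(\mathbf h),\mathbf h)\big),\qquad P^*=\sup_\phi R(\phi). \tag{1}
$$

Logarithms are natural unless a base is shown. Problem (1) is the interference channel of [3, Example 2], with a weighted sum-rate utility and peak power limits.

### A. Learning parameterizations

A parameterization restricts $\phi$ to a family $\phi(\cdot,\theta)$ and attains $P^*_\phi=\sup_\theta R(\phi(\cdot,\theta))$. The utility is linear, so the dual function of [3] equals $P_\phi^*$ at the multiplier $\boldsymbol\lambda=\mathbf w$. By weak duality, the parameterized dual value $D^*_\phi$ is then $P^*_\phi$. Our results therefore concern exactly the gap $P^*-D^*_\phi$ studied in [3].

To cover all architectures at once, we measure a policy by the cost of evaluating it. Circuits are Boolean with fan-in two, and their size counts gates, inputs, and outputs.

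**Definition 1.** A policy has *size* $s$ if a circuit of size at most $s$ computes the binary digits of its powers from binary digits of the gains. The circuit may depend arbitrarily on the network. In particular, $s\ge m$.

A neural network whose forward pass takes $N$ arithmetic operations on $B$-bit words has size polynomial in $N$ and $B$. This includes fully connected, graph, attention, and unrolled architectures. Stochastic policies gain nothing in (1), because their best random seed can be fixed.

## III. Suboptimality of Parameterizations of Bounded Size

If NP had polynomial-size circuits, one such circuit could maximize the instantaneous rate over a fine grid of powers. A lower bound for general policies thus calls for a hardness assumption. For a map $\pi$ onto $\{0,1\}^n$, let $\iota_\pi(t)$ be the largest number of strings $z$ for which a single circuit of size $t$ outputs a preimage of $z$.

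Both assumptions below concern a family of maps $\pi_n$ onto $\{0,1\}^n$, such as permutations, that have circuits of size $n^\kappa$ for a fixed integer $\kappa$.

**Assumption 1 (strong one-wayness).** For some such family, $\iota_{\pi_n}(t)\le t^\kappa$ for all large $n$ and all $t\ge n$.

**Assumption 2 (exponential one-wayness).** For some such family and some $c>0$, $\iota_{\pi_n}(2^{cn})\le 2^{(1-c)n}$ for all large $n$.

Assumption 2 holds if exponentially secure one-way permutations exist. Assumption 1 is stronger. It says that a circuit cannot do much better than store a table of preimages. Wee [19] introduced it for polynomial $t$, and it holds for all $t$ relative to a random permutation oracle [20].

**Theorem 1.**

*(a) Under Assumption 1 there is a constant $C$ with the following property. For all large $m$ and every $s\ge m$, there is a network with $m$ links in which every policy of size $s$ satisfies*

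$$
R(\phi)\le C\,\frac{\log\log s}{\log m}\,P^*. \tag{2}
$$

*(b) Under Assumption 2 there is $\gamma>0$ with the following property. For all large $m$, there is a network with $m$ links in which every policy of size $2^{m^\gamma}$ satisfies $R(\phi)\le(1-c/2)P^*$.*

*Proof.* See Appendix B. ∎

For polynomial size, the fraction in (2) is $O(\log\log m/\log m)$. It tends to zero whenever $s=2^{m^{o(1)}}$. The bound concerns what can be represented, so it is unaffected by more samples, exact model knowledge, or a better training algorithm.

### A. From policies to inversion circuits

Both parts of Theorem 1 come from the following statement, which needs no assumption.

**Theorem 2.** *For every $\epsilon>0$ there is a constant $C$ such that the following holds for all large $m$. Let $b=\lfloor\frac12\log_2m\rfloor$, let $n\le m^{1/4}$ be a positive multiple of $b$, and let $\sigma$ be an integer with $\log_2m\le\sigma\le m$. Let $\pi$ be a map onto $\{0,1\}^n$ with a circuit of size $\sigma n$. Then there is a network with $m$ links in which, for every $s$, all policies of size $s$ satisfy*

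$$
\frac{R(\phi)}{P^*}\le(1+\epsilon)\,\frac{\log_2\iota_\pi(s^C)}{n}+C\,\frac{\log\sigma}{\log m}. \tag{3}
$$

*Proof.* See Appendix A. ∎

The idea is that a policy which keeps finding unusually good channels must use very many different schedules. We build a network in which every valuable schedule reveals preimages, under $\pi$, of the labels of its own links. A small circuit can supply few preimages, so it cannot follow the fading.

The preimages are enforced by encoding a probabilistically checkable proof in a conflict graph, as in [21]. One such encoding does not give an unbounded gap, because a policy can abandon the links that carry the proof and keep the others. We therefore use many levels of equal value. Each level carries a proof about all earlier levels and is in turn certified by all later ones. A policy can evade these checks on only three levels' worth of links.

**Remark 1.** All direct links in the construction have a mean signal-to-noise ratio of order $1/\log m$. The proof also applies, unchanged, if the cross gains do not fade. It gives the same result for the unweighted sum rate if each weight is absorbed into the corresponding mean direct gain, since the only properties of the rate used are $(1-\epsilon)x\le\log(1+x)$ for $0\le x\le\epsilon$ and $\log(1+x)\le x$.

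### B. Policies that ignore the channel

The loss in Theorem 1 cannot be more than polylogarithmic.

**Theorem 3.** *There is an absolute constant $c>0$ such that every network with $m\ge2$ links has a constant policy $\phi\equiv\mathbf p$ with*

$$R(\phi)\ge \frac{c\,P^*}{\log^3m}.$$

*If the cross gains do not fade, that is, $\xi_{ji}=1$ for $j\ne i$, there is a constant policy with $R(\phi)\ge P^*/\big(e(2+\log m)\big)$.*

*Proof.* See Appendix C. ∎

The second statement is elementary and parallels a bound for independent sets in [11]. The first must also control what an optimal policy gains from deep fades of the interference.

Consider networks in which only the direct gains fade. Under Assumption 1, the fraction of the optimum that polynomial-size parameterizations can guarantee is at most $O(\log\log m/\log m)$. Storing $m$ constant powers already guarantees $\Omega(1/\log m)$.

## IV. Suboptimality in Typical Networks

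Fix a mean signal-to-noise ratio $S>0$ and a mean interference-to-noise ratio $I>0$. Draw a graph $\mathcal G$ on the $m$ links by including each edge independently with probability $D/m$. Set $w_i=1$ and $G_{ii}=S$. Set $G_{ij}=G_{ji}=I$ on edges, and set all other mean gains to zero. The graph is drawn once and is known to the designer.

**Definition 2.** The *influence* of a policy is

$$
\operatorname{Inf}(\phi)=\sum_{e}\mathbb E\,\|\phi(\mathbf h)-\phi(\mathbf h^{(e)})\|_2^2 .
$$

The sum runs over the nonzero gains, and $\mathbf h^{(e)}$ is $\mathbf h$ with gain $e$ independently redrawn.

For fixed $D$ there are typically $O(m)$ nonzero gains, so every policy has influence $O(m^2)$. With high probability, the following policies have influence $o(m^2)$.

- **Local policies**, in which each power depends only on gains within graph distance $r\le0.9\log m/\log D$. The influence is at most the number of dependent pairs of a power and a gain, whose mean is $O(mD^{r+1})$. This covers message-passing networks of depth $r$ and any width, even with separate weights at each node.
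- **Lipschitz policies** with Euclidean constant $L=o(\sqrt m)$, since each term of the sum is $O(L^2)$. This covers ReLU networks of any size whose layers have spectral norms with product $o(\sqrt m)$.
- **Polynomials** of degree $o(m)$ and mean squared norm $O(m)$, clipped to $[0,1]^m$. This follows from the decomposition in (12) below.

**Theorem 4.** *Fix $S,I,\epsilon>0$. For every sufficiently large $D$ there are constants $c>0$ and $r$ such that the following hold with probability tending to one over $\mathcal G$ as $m\to\infty$. Write*

$$\Phi=\frac{m\,\log D\,\log\log D}{D}.$$

*(a) The optimal rate satisfies $(2-\epsilon)\Phi\le P^*\le(2+\epsilon)\Phi$.*

*(b) Every policy with $\operatorname{Inf}(\phi)\le cm^2$ satisfies $R(\phi)\le(1+\epsilon)\Phi$.*

*(c) Some policy in which each power depends only on gains within distance $r$ satisfies $R(\phi)\ge(1-\epsilon)\Phi$.*

*Proof.* See Appendix D. ∎

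To pass one half of the optimum, a policy must therefore react globally to local events. Redrawing a single typical gain must move the power vector by a mean squared distance proportional to $m$.

## V. Conclusion

Universal approximation guarantees near-optimal policies only when their size is unrestricted. We have shown that, under strong one-wayness, parameterizations of size $2^{m^{o(1)}}$ can lose almost all of the optimal rate under independent Rayleigh fading. We have also shown, without assumptions, that local, Lipschitz, and low-degree policies lose half of it in random topologies.

The results are asymptotic, and the convergence in $D$ in Theorem 4 is slow. They do not contradict the good performance observed in small systems, and they do not cover gains generated by Euclidean path loss. They show that a guarantee of near-optimality at practical size must use some such structure. When all channels fade, the exact exponent between $\log m$ and $\log^3m$ remains open.

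## Appendix A. Proof of Theorem 2

Notation is local to each appendix. We use two established results. Distances between strings are relative Hamming distances.

**Lemma 1** (Spielman [22]). *There are an integer $\rho$ and a constant $\delta>0$ such that for every $N$ there is a code $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^{\rho N}$ with an encoding circuit of size $O(N)$. A circuit of size $N^{O(1)}$ recovers the message from any word within distance $\delta$ of its encoding.*

In particular, distinct codewords are at distance greater than $\delta$.

**Lemma 2** (short proofs of proximity; Mie [23], building on [24], [25]). *For every $\delta'>0$ there is a constant $q$ with the following property. For every circuit $Y$ of size $N$, there is a randomized verifier that reads $q$ bits from a word $y$ and a proof of length $N(\log N)^{O(1)}$, at locations determined by its coins. If $y$ is an output of $Y$, some proof is always accepted. If some proof is accepted with probability greater than $1/2$, then $y$ is within distance $\delta'$ of an output of $Y$.*

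This is the theorem of [23] for the language of pairs $(Y,y)$ with $y$ in the range of $Y$, which is decidable in nondeterministic quasilinear time. We take $\delta'=\delta/4$.

### A. The conflict graph

Assume $\epsilon\le1/10$; we rescale $\epsilon$ at the end. For an absolute integer $C_1$ and a small constant $c_0=c_0(\epsilon)$, both chosen below, put

$$
J=\Big\lfloor \frac{c_0\log m}{\log\sigma}\Big\rfloor,\qquad u_j=n\,\sigma^{C_1j}\quad(1\le j\le J).
$$

We may assume $J\ge2$, since otherwise (3) is trivial for $C\ge2/c_0$. Note that $J,b\le\sigma$.

Level $j$ has $u_j$ *slots*. A slot $r$ contains $2^b$ links $(r,a)$, one for each *label* $a\in\{0,1\}^b$. If $c_0C_1\le1/8$, this uses at most $2m^{7/8}\le m$ links. The remaining links are isolated and have weight zero. A slot $r$ of level $j$ has *mass* $\mu(r)=1/u_j$, so each level has mass one.

Divide each level into *blocks* of $k=n/b$ slots. A *labeling* assigns a label to each slot. A *certificate* $\omega$ assigns an input of $\pi$ to each block. Reading each output of $\pi$ as $k$ labels gives a labeling $x(\omega)$. Since $\pi$ is onto, every labeling has a certificate.

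Fix $j\ge2$ and let $U=u_1+\dots+u_{j-1}\le2u_{j-1}$. We now describe how level $j$ checks a labeling of these $U$ lower slots.

**Panels.** A *probe* is a pair $(r,\lambda)$, where $r$ is a lower slot and $\lambda\in\{0,1\}^b$. Its value on a labeling $x$ is $\langle\lambda,x_r\rangle \bmod 2$. A *panel* is a list of $2J$ probes. There is a list of $M=50\sigma bU$ panels with the following property.

> **(P)** If two labelings differ on lower slots of total mass at least one, then more than half of the panels contain a probe that distinguishes them.

To see this, choose all probes independently, taking $r$ with probability $\mu(r)/(j-1)$ and $\lambda$ uniformly. A probe distinguishes two such labelings with probability at least $1/(2J)$. A panel does so with probability at least $1-1/e>0.6$. By Hoeffding's inequality, (P) fails for this pair with probability at most $e^{-M/50}<2^{-bU}$. Failure depends only on the sum of the two labelings modulo 2, which has at most $2^{bU}$ values. A union bound gives the list.

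**Variables.** A certificate $\omega$ for the lower levels has at most $(U/k)\sigma n=\sigma bU$ bits. Pad it with zeros to length $2JM$. Let $v_1,\dots,v_M\in\{0,1\}^{2J}$ be the values of the panels on $x(\omega)$, and define

$$
Y(\omega)=\big(\mathrm{Enc}(\omega);\ \mathrm{Enc}(v_1),\dots,\mathrm{Enc}(v_M)\big).
$$

The two halves have the same length $2\rho JM$. The map $Y$ has a circuit of size $O(\sigma bU+JMb)=O(\sigma^4u_{j-1})$. Apply Lemma 2 to this circuit.

The *variables* of level $j$ are the bits of the first half of a word $y$, one bit for each of the $2JM$ probes, and the bits of a proof. An assignment to these variables determines all of $y$, by encoding the probe bits panel by panel. One run of the verifier thus depends on at most $2Jq$ variables. Because $\log_2 m\le\sigma\le m$, the number of variables is $V\le\sigma^{C_2}u_{j-1}$ for an absolute integer $C_2$. Set $C_1=C_2+3$.

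**Tests.** A *test* is a list of $\lceil\log_2(2J)\rceil$ coin sequences. An assignment passes the test if the verifier accepts on all of them. A test depends on at most

$$
2Jq\lceil\log_2(2J)\rceil\le4qc_0\log_2m\le\epsilon b \tag{4}
$$

variables, provided $c_0\le\epsilon/(12q)$. We can attach one test to each slot of level $j$ so that the following holds.

> **(T)** An assignment that passes the tests of more than $u_j/J$ slots is accepted by the verifier with probability greater than $1/2$.

Indeed, choose the tests independently at random. An assignment with acceptance probability at most $1/2$ passes each test with probability at most $1/(2J)$. By Hoeffding's inequality, it passes more than $u_j/J$ tests with probability at most $\exp(-u_j/(2J^2))<2^{-V}$. A union bound over assignments gives (T).

**Conflicts.** For a link $(r,a)$ of level $j\ge2$, read the initial bits of $a$ as values for the variables in the test of $r$. We say that the link *asserts* these values. It is *admissible* if they pass the test. Links of level 1 assert nothing and are all admissible. Two distinct links *conflict* in any of three cases:

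1. They belong to the same slot.
2. They belong to the same level and assert different values for a variable.
3. One is $(r,a)$, and the other asserts a value different from $\langle\lambda,a\rangle$ for a probe $(r,\lambda)$.

A *schedule* is a set of admissible links without conflicts.

**Lemma 3.** *A circuit of size $m^{O(1)}$ maps every schedule $A$ to a certificate $\omega$ for all $J$ levels such that*

$$\sum_{(r,a)\in A:\ a\ne x_r(\omega)}\mu(r)\le3 .$$

*Proof.* Let $j$ be the highest level in which $A$ has more than $u_j/J$ links, with $j=1$ if there is none. Level $j$ contributes at most one to the sum. All higher levels together contribute at most one. Use the zero certificate on these levels. If $j=1$, we are done.

Otherwise, assign the variables of level $j$ as follows. A probe $(r,\lambda)$ with $(r,a)\in A$ receives the value $\langle\lambda,a\rangle$. A variable asserted by a link of $A$ receives the asserted value. All other variables receive zero. These rules are consistent because $A$ has no conflicts.

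The assignment passes more than $u_j/J$ tests. By (T) and Lemma 2, its word $y$ is within distance $\delta/4$ of some $Y(\omega)$. Each half of $y$ is then within distance $\delta/2$ of the corresponding half of $Y(\omega)$. The decoder of Lemma 1 recovers $\omega$ from the first half. The second half shows that the assigned probe bits differ from the values on $x(\omega)$ in at most half of the panels.

Let $x'$ be the labeling of the lower slots with $x'_r=a$ if $(r,a)\in A$, and $x'_r=x_r(\omega)$ if slot $r$ is unoccupied. A probe that distinguishes $x'$ from $x(\omega)$ refers to an occupied slot. Its assigned bit is therefore its value on $x'$, which differs from its value on $x(\omega)$. At most half of the panels contain such a probe. By (P), the labelings $x'$ and $x(\omega)$ differ on mass less than one.

Finding $j$, forming the assignment, and decoding take $m^{O(1)}$ gates. ∎

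### B. The network and its optimal rate

Let $g=\epsilon/b$ and $\Lambda=b\log2$. An admissible link $(r,a)$ has weight $\mu(r)$, and all other links have weight zero. Every mean direct gain is $g$. The mean cross gain is $m^3$ in both directions between conflicting links, and zero otherwise. We write $\xi_{r,a}$ for the direct fading variable of link $(r,a)$.

Consider the following policy, which selects one link per slot, level by level. Once the labels below level $j$ are chosen, it picks a certificate for them by a fixed rule. It then forms the corresponding assignment for level $j$, with a proof that is always accepted. By (4), each slot of level $j$ has at least $2^{(1-\epsilon)b}$ links that agree with this assignment. The policy selects the one with the largest direct gain. In level 1, all links are candidates. The selected links form a schedule, and they alone transmit, at full power.

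The candidates in a slot depend only on the gains of lower levels. Hence the selected fading variable is below $(1-2\epsilon)\Lambda$ with probability at most $\exp(-2^{\epsilon b})\le\epsilon$. Since $g\Lambda\le\epsilon$, we obtain

$$
P^*\ge J(1-\epsilon)\log\big(1+(1-2\epsilon)g\Lambda\big)\ge(1-4\epsilon)\,Jg\Lambda. \tag{5}
$$

### C. The rate of a policy of size $s$

Let $\mathbf p=\phi(\mathbf h)$. Let $A$ be the set of admissible links whose power strictly exceeds that of every conflicting link. Then $A$ is a schedule.

For an admissible link $i$, let $\zeta_i$ be the smallest $\xi_{ji}$ over conflicting links $j$. If $i\notin A$, some conflicting link has at least its power, so

$$\mathrm{SINR}_i\le g\,\xi_i\min\{1,\,1/(m^3\zeta_i)\}.$$

The right side does not depend on the policy. Its mean is at most $2g/m$, because $\zeta_i$ is independent of $\xi_i$ and $\Pr(\zeta_i\le m^{-2})\le1/m$. All weights are at most one, so the links outside $A$ contribute at most $2g$ to $R(\phi)$.

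Let $x=x(\omega)$ be the labeling that Lemma 3 extracts from $A$. Since $\mathbb E\max_i\xi_i\le1+\log m\le3\Lambda$,

$$
R(\phi)\le 2g+3g\,\mathbb E\max_i\xi_i+g\sum_r\mu(r)\,\mathbb E\,\xi_{r,x_r}\le10g\Lambda+g\sum_r\mu(r)\,\mathbb E\,\xi_{r,x_r}. \tag{6}
$$

We bound the last sum by hiding an inversion challenge in the fading. The change of measure is of the kind used to bound selection bias [26].

**Lemma 4.** *Let $\eta=n^{-1}\log_2\iota_\pi(s^C)$, with $C$ a sufficiently large constant. For every block $B$,*

$$\frac1k\sum_{r\in B}\mathbb E\,\xi_{r,x_r}\le\frac{\eta\Lambda+\log b}{1-1/b}.$$

*Proof.* Write $X(\xi)=(x_r)_{r\in B}\in\{0,1\}^n$. For $z=(z_r)_{r\in B}$, let $\xi^z$ be obtained from $\xi$ by multiplying the $k$ variables $\xi_{r,z_r}$ by $b$.

Fix $\xi$ and consider the following circuit with input $z$. It forms the digits of the gains under $\xi^z$ that the policy reads. Each digit is one of two stored bits, selected by a test of the form $z_r=a$. The circuit then runs the policy, computes $A$, applies Lemma 3, and outputs the part of $\omega$ that belongs to $B$.

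This circuit has size at most $s^C$, because $s\ge m$. Its output is a preimage of $z$ whenever $X(\xi^z)=z$. Therefore, for every $\xi$,

$$\#\{z:X(\xi^z)=z\}\le\iota_\pi(s^C)=e^{k\eta\Lambda}.$$

Put $\beta=1-1/b$. The law of $\xi^z$ has density $b^{-k}\exp(\beta\sum_{r\in B}\xi_{r,z_r})$ with respect to the law of $\xi$. Taking expectations in the last display gives

$$
e^{k\eta\Lambda}\ge\sum_z\mathbb E\Big[\mathbf 1\{X(\xi)=z\}\,b^{-k}e^{\beta\sum_{r\in B}\xi_{r,z_r}}\Big]=b^{-k}\,\mathbb E\,e^{\beta\sum_{r\in B}\xi_{r,x_r}}.
$$

Jensen's inequality completes the proof. ∎

The mass is constant on each block, and the total mass is $J$. Combining (5), (6), and Lemma 4 yields

$$
\frac{R(\phi)}{P^*}\le\frac1{1-4\epsilon}\Big(\frac{10}J+\frac{\eta+(\log b)/\Lambda}{1-1/b}\Big).
$$

Both $1/J$ and $(\log b)/\Lambda$ are $O(\log\sigma/\log m)$, with a constant that depends only on $\epsilon$. Rescaling $\epsilon$ and enlarging $C$ gives (3). ∎

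## Appendix B. Proof of Theorem 1

We apply Theorem 2 to $\pi_n$ with $\sigma=n^\kappa$.

For (a), take $\epsilon=1$ and let $n$ be the least multiple of $b$ that is at least $(\log_2s)^2$. If $n^\kappa>m^{1/4}$, then $\log\log s=\Omega(\log m)$, and (2) is trivial for a large constant. Otherwise Theorem 2 applies. By Assumption 1, the first term of (3) is at most $2\kappa C/\log_2s=O(1/\log m)$. The second term is $O(\log\log s/\log m)$.

For (b), take $\epsilon=c/4$ and let $n$ be the least multiple of $b$ that is at least $m^{2\gamma}$. For $s=2^{m^\gamma}$ and large $m$, we have $s^C\le2^{cn}$. The right side of (3) is then at most $(1+c/4)(1-c)+3C\kappa\gamma$. This is at most $1-c/2$ for small $\gamma$. ∎

## Appendix C. Proof of Theorem 3

Let $V$ be the largest weighted sum rate when every gain equals its mean. Use a maximizing power vector as a constant policy. The rate is convex in the interference, and $\Pr(\xi_i\ge1)=1/e$. By Jensen's inequality, this policy has $R\ge V/e$.

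Put $X=\max\{1,\xi_1,\dots,\xi_m\}$, so that $\mathbb EX\le2+\log m$. Recall that $\log(1+at)\le a\log(1+t)$ for $a\ge1$. If the cross gains do not fade, the instantaneous optimum is therefore at most $XV$. This proves the second statement.

**Counting deep fades.** Consider a set $U$ of $k$ links with positive powers. Each receiver $i\in U$ orders the other links $j\in U$ by decreasing $G_{ji}p_j$, breaking ties by index. These orders are determined by the signs of at most $k^3$ linear forms in $k$ variables. Any $N$ such forms have at most $(2N+1)^k$ sign patterns. There are thus at most $(3m^4)^k$ *configurations*, each consisting of a set of size $k$ and its orders.

Call $j$ *faded* at $i$ if $\xi_{ji}<1/100$. In a fixed configuration, let $d_i$ be the largest $d\ge0$ such that at least half of the first $d$ links in the order of $i$ are faded. Then

$$\Pr(d_i=d)\le2^d\,100^{-d/2}=5^{-d},$$

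so $\mathbb Ee^{d_i}<3$. The $d_i$ are independent. Let $Z$ be the largest value of $|U|^{-1}\sum_{i\in U}d_i$ over all configurations. Markov's inequality and a union bound give

$$\Pr(Z\ge t)\le\sum_{k\ge1}(9m^4e^{-t})^k.$$

Hence $\mathbb EZ=O(\log m)$.

**Comparison with the mean gains.** Fix a fading state and powers whose weighted sum rate is $v>0$. Sort the links by their contributions. For some $k$, each of the top $k$ links contributes at least $v/(k(1+\log m))$, since otherwise the contributions would sum to less than $v$. Let $U$ consist of these links.

Join each $i\in U$ to the first $d_i$ links in its order. The resulting graph has at most $Zk$ edges. By Turán's theorem, it has an independent set $U'$ of size at least $k/(1+2Z)$.

Fix $i\in U'$, and let $y_1\ge y_2\ge\cdots$ be the ordered values $G_{ji}p_j$. For every $d>d_i$, more than half of the first $d$ links are not faded. Summation by parts gives

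$$
\sum_{j\in U'\setminus\{i\}}G_{ji}p_j\le\sum_{d>d_i}y_d\le2\sum_{d\text{ not faded}}y_d\le200\sum_{j\ne i}h_{ji}p_j .
$$

Now keep only the powers in $U'$ and replace all gains by their means. The SINR of each $i\in U'$ falls by a factor of at most $200X$. Therefore

$$v\le200\,X(1+2Z)(1+\log m)\,V.$$

The variables $X$ and $Z$ are independent, so $P^*=O(\log^3m)\,V$. ∎

## Appendix D. Proof of Theorem 4

Assume $\epsilon\le1/2$. It suffices to prove the bounds with $\epsilon$ replaced by a constant multiple. We fix $D$ large in terms of $S,I,\epsilon$, and then take $m$ large. Put

$$\ell=\log D,\qquad k=m\ell/D,\qquad k_1=\lceil(2+\epsilon)k\rceil\le3k,$$

so that $\Phi=k\log\ell$. Let $e(U)$ be the number of edges of $\mathcal G$ inside $U$. For a constant $\delta$ chosen below, call an edge $ij$ *weak* if $\min\{\xi_{ij},\xi_{ji}\}<\delta$, and *strong* otherwise. Let $e_s(U)$ count the strong edges inside $U$.

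### A. Properties of the graph

Property (G2) below is Wein's forbidden structure [16], extended from independent sets to sparse sets.

**Lemma 5.** *There are constants $K,\alpha,\delta>0$, depending only on $\epsilon$, such that for large $D$ the graph has the following properties with probability tending to one.*

*(G1) Every set of $k_1$ vertices spans at least $3\alpha\ell k$ edges.*

*(G2) There are no sets $A_1,\dots,A_K$ with $(1+\epsilon)k\le|A_r|\le k_1$ and $e(A_r)\le2\alpha\ell k$ for all $r$, and with*

$$\epsilon k/4\le|A_r\setminus(A_1\cup\dots\cup A_{r-1})|\le\epsilon k/2\quad\text{for } r\ge2.$$

*(G3) Call a fading state regular if every set of $k_1$ vertices spans at most $\alpha\ell k$ weak edges. Given the graph, the fading is regular with probability at least $1-e^{-k}$.*

*(G4) $\sum_i(1+\deg i)^2\le2D^2m$.*

*Proof.* Choose $\lambda$ with $(1+\epsilon/3)(1-e^{-\lambda})\ge1+\epsilon/4$. Set $K=1+\lceil80/\epsilon^2\rceil$ and $\alpha=\epsilon/(12\lambda K)$. For $u\ge k$, there are at most $(em/u)^u\le e^{\ell u}$ sets of size $u$. A binomial variable $X$ of mean $\nu$ satisfies

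$$\Pr(X\le x)\le e^{\lambda x-(1-e^{-\lambda})\nu},\qquad\Pr(X\ge x)\le(e\nu/x)^x .$$

A set of size $k_1$ spans at least $(1+\epsilon/3)\ell k_1$ edges on average. The expected number of sets that violate (G1) is thus at most $\exp(3\lambda\alpha\ell k-\epsilon\ell k_1/4)\le e^{-\epsilon\ell k/4}$.

For (G2), fix $|A_1|$ and the number $v$ of vertices of the union outside $A_1$. Then $\epsilon v/4\ge\epsilon^2(K-1)k/16\ge5k$. The union has size $u\le3k+v\le(3+K)k$. For large $D$, the number of tuples is at most

$$e^{\ell u}2^{Ku}\le e^{\ell(3.5k+v)}.$$

For each $r\ge2$, consider the pairs in $A_r$ that join a new vertex to a vertex of an earlier set. These pairs are distinct for different $r$, and there are at least $(1+\epsilon/2)kv$ of them in all. In a forbidden tuple, at most $2K\alpha\ell k$ of them are edges. This has probability at most $\exp(\ell k/2-(1+\epsilon/4)\ell v)$. Summing over the two fixed sizes, the expected number of forbidden tuples is at most $m^2e^{-\ell k}$.

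For (G3), take the graph and the fading jointly at random. The number of weak edges in a set of size $k_1$ is binomial with mean at most $9\delta\ell k$. Choose $\delta$ so that $(9e\delta/\alpha)^\alpha\le e^{-5}$. Regularity then fails with probability at most $e^{3\ell k-5\ell k}$, and Markov's inequality gives (G3).

Property (G4) is the law of large numbers for the second moment of the degrees. ∎

Fix a graph with these properties. In a regular state, every set of size $k_1$ spans at least $2\alpha\ell k$ strong edges. Averaging over subsets of this size gives

$$
e_s(U)\ge\frac{\alpha\ell}{5k}|U|^2\qquad\text{whenever }|U|\ge k_1. \tag{7}
$$

### B. From powers to sparse sets

Call link $i$ *moderate* if $\xi_i\le2\ell$, and put $B=S/(I\delta)$. Fix any powers. Let $0\le x_i\le\mathrm{SINR}_i$ for moderate links, and $x_i=0$ for the others. If $x_i>0$, the definition of the SINR gives

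$$\sum_{j:\ ij\text{ strong}}x_i^2\,p_j/p_i\le2B\ell\,x_i.$$

Sum over $i$ and use $x_i^2p_j/p_i+x_j^2p_i/p_j\ge2x_ix_j$. The powers disappear, leaving

$$
\sum_{\text{strong edges }ij}x_ix_j\le B\ell\sum_ix_i. \tag{8}
$$

Define

$$\zeta=2^{-(3+K)}/e,\qquad T_0=\max\{1,\ 5B/\alpha,\ S\log(2/\zeta)\}.$$

These constants do not depend on $D$. For $T\in[T_0,T_0+1]$, let $A_T$ be the set of moderate links with $\mathrm{SINR}_i\ge T$. We draw two consequences of (8) for regular states.

First, take $x=T\mathbf 1_{A_T}$. Then $e_s(A_T)\le B\ell|A_T|/T\le\alpha\ell|A_T|/5$. If $|A_T|\ge k_1$, this and (7) give $|A_T|\le k$, a contradiction. Adding the weak edges, we conclude that

$$
|A_T|<k_1,\qquad e(A_T)\le2\alpha\ell k. \tag{9}
$$

Second, take $x_i=\min\{1,\mathrm{SINR}_i\}$ on moderate links, and let $X=\sum_ix_i$. Form a random set $U$ by including each $i$ independently with probability $x_i$. By (7), every set satisfies $e_s(U)\ge\alpha\ell(|U|^2-k_1^2)/(5k)$. Taking expectations and using (8) gives $X^2-k_1^2\le TkX$. Hence $X\le(3+T)k$. The moderate links outside $A_T$ therefore have total rate at most $TX\le T(3+T)k$.

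The links that are not moderate contribute at most $mS(1+2\ell)/D^2\le k$ in expectation. By (G3), the moderate links in irregular states contribute at most $me^{-k}\log(1+2S\ell)\le k$. Every policy thus satisfies

$$
R(\phi)\le\log(1+2S\ell)\;\mathbb E\big[|A_T|\,\mathbf 1\{\text{regular}\}\big]+(T+2)^2k. \tag{10}
$$

As $D$ grows, $\log(1+2S\ell)/\log\ell\to1$ and $(T+2)^2k/\Phi\to0$. Together with (9), this proves the upper bound in (a).

### C. Policies of small influence

We run a reversible chain on fading states, following the method of Huang and Sellke [17], while the graph stays fixed. Let $N$ be the largest even integer with

$$
KN\log(2/\epsilon^2)\le k/2, \tag{11}
$$

and put $\tau=\log(2/\zeta)/N$. One step of the chain redraws each gain independently with probability $\tau$. Note that $\tau=O(1/m)$ for fixed $D$.

**One step changes little.** Let $\mathbf h,\mathbf h'$ be consecutive states of the stationary chain, and let $\Delta=\phi(\mathbf h)-\phi(\mathbf h')$. In the orthogonal Efron–Stein decomposition $\phi=\sum_F\phi_F$ over sets $F$ of gains,

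$$
\mathbb E\|\Delta\|_2^2=2\sum_F\big(1-(1-\tau)^{|F|}\big)\mathbb E\|\phi_F\|_2^2\le2\tau\sum_F|F|\,\mathbb E\|\phi_F\|_2^2=\tau\operatorname{Inf}(\phi). \tag{12}
$$

Suppose that link $i$ is moderate and that no gain into its receiver is redrawn. Its SINR then changes by at most

$$2S\ell\Big(|\Delta_i|+I\sum_{j\sim i}\xi_{ji}|\Delta_j|\Big).$$

This also bounds the length of the interval of thresholds $T$ for which $i$ enters or leaves $A_T$. The expected number of receivers with a redrawn gain is at most $\tau\sum_i(1+\deg i)$.

Average over $T\in[T_0,T_0+1]$, and apply the Cauchy–Schwarz inequality, (G4), and (12). For some $T$ in this interval,

$$
\mathbb E\,|A_T\,\triangle\,A_T'|\le C_D\Big(\tau m+\sqrt{m\tau\operatorname{Inf}(\phi)}\Big),
$$

where $C_D$ depends on neither $m$ nor $\phi$. If $\operatorname{Inf}(\phi)\le cm^2$ with $c$ small, the right side is at most $\epsilon^3k/8$ for large $m$. Fix this $T$ and write $A=A_T$.

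**Long runs of good states are not too rare.** Call a state *good* if it is regular and $|A|\ge(1+\epsilon)k$. Suppose, for a contradiction, that a state is good with probability at least $\epsilon$. Call a step *smooth* if both of its states are good and $|A\triangle A'|\le\epsilon k/4$.

Given which gains are retained and their values, the two states of a step are independent and identically distributed. Both are therefore good with probability at least $\epsilon^2$. By Markov's inequality, a step is smooth with probability at least $\epsilon^2/2$.

The operator $Wf(\mathbf h)=\mathbb E[\mathbf 1\{\text{smooth}\}f(\mathbf h')\mid\mathbf h]$ is self-adjoint, because the two states are exchangeable. Since $KN$ is even, the spectral theorem, Jensen's inequality, and (11) give

$$
\Pr(\text{the first $KN$ steps are smooth})=\langle1,W^{KN}1\rangle\ge\langle1,W1\rangle^{KN}\ge e^{-k/2}. \tag{13}
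$$

**Fading forces the set to move.** Let $A^t$ be the set at time $t$. Put $t_1=0$ and $U_r=A^{t_1}\cup\dots\cup A^{t_r}$. Let $t_{r+1}$ be the first time after $t_r$ at which $|A^t\setminus U_r|\ge\epsilon k/4$.

Suppose the first $KN$ steps are smooth. Within this period, each new set $A^{t_{r+1}}$ adds between $\epsilon k/4$ and $\epsilon k/2$ vertices to the union. By (9) and (G2), we cannot have $t_{r+1}\le t_r+N$ for all $r<K$. At the first $r$ for which this fails, $t_r+N\le KN$ and $|U_r|\le(3+K)k$. Moreover, $A^{t_r+N}$ contains at least $k$ links of $U_r$. Each of these has $\xi_i\ge T/S$ at time $t_r+N$.

Condition on the chain up to the stopping time $t_r$. The events $\{\xi_i\ge T/S\text{ at time }t_r+N\}$ are then independent, and each has probability at most

$$(1-\tau)^N+e^{-T/S}\le\zeta .$$

When $|U_r|\le(3+K)k$, at least $k$ of these events occur in $U_r$ with probability at most $2^{(3+K)k}\zeta^k=e^{-k}$. Summing over $r$, the probability in (13) is at most $Ke^{-k}$. This contradicts (13) for large $m$.

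A state is therefore good with probability less than $\epsilon$. By (9), the expectation in (10) is at most $(1+4\epsilon)k$. This proves (b).

### D. Achievability

We use two classical facts about a random graph on $n$ vertices with large constant average degree $d$. With high probability, it has an independent set of size at least $(2-\epsilon)n\log d/d$ [27]. With high probability, the greedy algorithm in a fixed order finds one of size at least $(1-\epsilon)n\log d/d$ [28].

The links with $\xi_i\ge\epsilon\ell$ induce a random graph with $(1+o(1))mD^{-\epsilon}$ vertices and average degree $(1+o(1))D^{1-\epsilon}$. With high probability, it has an independent set of size at least $(2-3\epsilon)k$. The greedy algorithm, run in order of decreasing direct gain, finds one of size at least $(1-2\epsilon)k$, since this order is independent of the graph.

These probabilities are over the graph and the fading jointly. By Markov's inequality, for all graphs outside a set of vanishing probability, both statements hold with probability $1-o(1)$ over the fading.

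If such an independent set transmits alone at full power, each of its links has rate at least $\log(1+S\epsilon\ell)\ge(1-\epsilon)\log\ell$. This proves the lower bound in (a).

The greedy decision of a link is determined by the paths that start at it and along which the direct gains increase. Silence the link if there is such a path with $r$ edges. Every power then depends only on gains within distance $r$. For fixed $r$, the graph has at most $2mD^r$ directed paths with $r$ edges, with high probability. Each is increasing with probability $1/(r+1)!$. The expected number of silenced links is thus at most $2mD^r/(r+1)!$, which is below $\epsilon k$ for a large constant $r$. This proves (c). ∎

## References

[1] A. Ribeiro, "Optimal resource allocation in wireless communication and networking," *EURASIP J. Wireless Commun. Netw.*, 2012.

[2] H. Sun, X. Chen, Q. Shi, M. Hong, X. Fu, and N. D. Sidiropoulos, "Learning to optimize: Training deep neural networks for interference management," *IEEE Trans. Signal Process.*, 2018.

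[3] M. Eisen, C. Zhang, L. F. O. Chamon, D. D. Lee, and A. Ribeiro, "Learning optimal resource allocations in wireless systems," *IEEE Trans. Signal Process.*, 2019; arXiv:1807.08088.

[4] D. S. Kalogerias, M. Eisen, G. J. Pappas, and A. Ribeiro, "Model-free learning of optimal ergodic policies in wireless systems," *IEEE Trans. Signal Process.*, 2020.

[5] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, "Constrained learning with non-convex losses," *IEEE Trans. Inf. Theory*, 2023.

[6] J. Elenter, L. F. O. Chamon, and A. Ribeiro, "Near-optimal solutions of constrained learning problems," *ICLR*, 2024.

[7] M. Eisen and A. Ribeiro, "Optimal wireless resource allocation with random edge graph neural networks," *IEEE Trans. Signal Process.*, 2020.

[8] R. Garcia Camargo, Z. Wang, and A. Ribeiro, "Scalability of graph neural network policies in wireless communication networks," arXiv:2609.06066, 2026.

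[9] Y. B. Uslu, S. Hadou, S. Saeedi Bidokhti, and A. Ribeiro, "Graph signal diffusion models for wireless resource allocation," arXiv:2604.05175, 2026.

[10] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, 2008.

[11] D. Gamarnik, D. Goldberg, and T. Weber, "Correlation decay in random decision networks," *Math. Oper. Res.*, 2014; arXiv:0912.0338.

[12] J. Bruck and M. Naor, "The hardness of decoding linear codes with preprocessing," *IEEE Trans. Inf. Theory*, 1990.

[13] U. Feige and D. Micciancio, "The inapproximability of lattice and coding problems with preprocessing," *J. Comput. Syst. Sci.*, 2004.

[14] D. Gamarnik and M. Sudan, "Limits of local algorithms over sparse random graphs," *Ann. Probab.*, 2017.

[15] M. Rahman and B. Virág, "Local algorithms for independent sets are half-optimal," *Ann. Probab.*, 2017.

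[16] A. S. Wein, "Optimal low-degree hardness of maximum independent set," arXiv:2010.06563, 2020.

[17] B. Huang and M. Sellke, "Strong low degree hardness for stable local optima in spin glasses," arXiv:2501.06427, 2025.

[18] D. Gamarnik, "Barriers for the performance of graph neural networks (GNN) in discrete random structures," *Proc. Natl. Acad. Sci.*, 2023.

[19] H. Wee, "On obfuscating point functions," *STOC*, 2005.

[20] A. De, L. Trevisan, and M. Tulsiani, "Time space tradeoffs for attacks against one-way functions and PRGs," *CRYPTO*, 2010.

[21] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, 1996.

[22] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, 1996.

[23] T. Mie, "Short PCPPs verifiable in polylogarithmic time with O(1) queries," *Ann. Math. Artif. Intell.*, 2009.

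[24] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, 2008.

[25] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[26] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, 2020.

[27] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, 1990.

[28] C. McDiarmid, "Colouring random graphs," *Ann. Oper. Res.*, 1984.
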